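\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\vrt}{\mathsf{vert}}
\newcommand{\Alg}{\textsf{Edit-$k$-NN}}

\title{Near-Optimal $k$-NN Poisoning with Insertions, Deletions and Label Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an approximation scheme for poisoning the $k$-nearest neighbor classifier when the attacker may insert, delete and relabel training points. For any $n$ training points with $O(\log n)$-bit coordinates in $[0,1]^d$, and any test distribution of bounded density, it finds an attack that respects the budget and whose true risk is within $\eps$ of the maximum. For fixed $d$, $k$ and $\eps$, the running time is $2^{(\log n)^{O(d)}}$. Time $2^{(\log n)^{\Omega(d)}}$ is necessary, already for deletions and $k=1$, unless 3-SAT on formulas of size $s$ has randomized $2^{s^c}$-time algorithms for all $c>0$. The density assumption can be dropped in the plane, but dropping it in $\R^3$ makes the approximation NP-hard. The main tool is a multi-scale random partition adapted to an arbitrary convex function.
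\end{abstract}

\section{Introduction}

A poisoning attack alters the training data of a learning algorithm in order to damage the resulting classifier. The attacker may flip labels, add points, remove points, or move points while keeping their labels. The usual model of robust learning permits all of these, since it allows any $m$ training points to be replaced. The damage is measured by the \emph{risk}, that is, the probability of an error on a fresh test point.

\paragraph{Why let the attacker change the points?}
A heuristic attack shows that a classifier can be damaged. A provably near-optimal attack also shows that it cannot be damaged much more. Ihara Centurion et al.~\cite{source} proposed computing such attacks with geometric methods, as a way to measure and compare the robustness of classifiers. A guarantee of this kind covers only the attacks over which one optimizes, and theirs are label flips. To certify robustness in the usual sense, one has to optimize over changes to the point set as well.

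\subsection{Robustness of $k$-Nearest Neighbors}

The $k$-nearest neighbor classifier ($k$-NN) predicts by a majority vote among the $k$ closest training points. Under label flips, each prediction depends on $k$ points that are known in advance, so one can try to cut the instance at the scale of their distances.

Insertions and deletions remove this locality. After deletions, a prediction can depend on points that were far down its list of neighbors. A single inserted point can change predictions throughout a long and thin Voronoi cell. The scale and the shape of a good partition are thus determined by the unknown optimal attack. We show that this attack always has a good partition with a short description, which can be found by search.

\subsection{Our Results}

We use one model for all of these attacks. There is a numbered set $P$ of $N$ \emph{slots}. Each slot has a location in $\Omega=[0,1]^d$ whose coordinates are multiples of $2^{-b}$, and slots may share a location. A \emph{configuration} $\sigma:P\to\{0,1,2\}$ leaves each slot empty (state $0$) or occupies it with a training point of label $1$ or $2$. The clean data set is a configuration $\sigma_0$ with $n$ points. The \emph{cost} of $\sigma$ is the vector in $\Z^6$ that counts, for each pair of states $u\ne v$, the slots changed from $u$ to $v$.

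The input lists the permitted states of each slot and the permitted cost vectors. We assume that $\sigma_0$ is permitted, and that every permitted cost leaves at least $k$ points. A permitted configuration is called a \emph{poison}. For example, to allow the replacement of $m$ points by arbitrary $b$-bit points, we put $m$ empty slots at each grid point and permit equally many insertions and deletions, at most $m$ of each. Here $\log N=O(b+\log n)$. Requiring equality for each label separately gives attacks that move points and keep their labels.

Let $k$ be odd, and break distance ties by slot number. For a distribution $\mu$ on $\Omega\times\{1,2\}$, let $\OPT(\mu)$ be the largest risk of $k$-NN over all poisons. Algorithms access $\mu$ through samples, and use only their labels and comparisons of distances.

\begin{theorem}\label{thm:main}
Fix $d\geq 1$. Suppose that the marginal of $\mu$ on $\Omega$ has density at most $\Lambda$. Let $0<\eps\le 1/2$ and $L=b+\log_2(N\Lambda/\eps)$. With probability at least $0.99$, Algorithm \Alg{} computes a poison of risk at least $\OPT(\mu)-\eps$, and a number within $\eps$ of $\OPT(\mu)$, in time
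\[
2^{O\left(k\,(\Lambda L/\eps)^{4d+3}\right)}.
\]
\end{theorem}

Nothing is assumed about the training set, or about the way test labels depend on location. The budget is met exactly, and the classifier uses exact nearest neighbors. The time is quasi-polynomial in $n$ whenever $k,\Lambda,b,\log N$ and $1/\eps$ are polylogarithmic. Our second result shows that this form of the running time is inherent.

\begin{theorem}\label{thm:lower}
For every $d\ge 4$ there is $\eps_0>0$ with the following property. Consider instances with $k=1$, $b=O(\log n)$ and a uniform marginal, in which the attacker may only delete points. Suppose that, for some $\gamma\ge1$, an algorithm finds a poison of risk at least $\OPT(\mu)-\eps_0$ with probability $2/3$ in time $2^{O((\log n)^\gamma)}$. Then 3-SAT on formulas of size $s$ can be solved in randomized time $2^{s^{\gamma/(d-2)+o(1)}}$.
\end{theorem}

Assume that 3-SAT requires randomized time $2^{s^c}$ for some $c>0$. Then, for constant $k$ and $\Lambda$, small constant $\eps$, and $b,\log N=O(\log n)$, the complexity of near-optimal poisoning is
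\[
2^{(\log n)^{\Theta(d)}}.
\]
If the assumption holds with some $c>1/2$, there is no polynomial-time approximation scheme even in $\R^4$. We do not rely on the Exponential Time Hypothesis, refutations of which have recently been claimed (see the discussion in \cite{bartlmae}).

We also determine in which dimensions the density assumption is needed. For a finite labeled test set $T$, let $\OPT(T)$ be the largest number of errors on $T$ that a poison can cause.

\begin{theorem}\label{thm:plane}
For $d=2$ and any $T$, a poison causing at least $(1-\eps)\OPT(T)$ errors can be computed deterministically in time $(N+|T|)^{k(\log |T|/\eps)^{O(1)}}$, up to a factor polynomial in the input length.
\end{theorem}

\begin{theorem}\label{thm:space}
There is $\eps_1>0$ such that finding a poison with at least $\OPT(T)-\eps_1|T|$ errors is NP-hard for $d=3$ and $k=3$, even if the attacker may only flip labels.
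\end{theorem}

The proof of Theorem~\ref{thm:main} encodes the neighborhoods of the optimal poison by one convex function. We show that, at every scale, this function is well behaved around almost every point, in coordinates that depend on the point. This leads to random partitions that follow the shapes of the Voronoi cells, however thin they are.

\subsection{Related Work}

The closest work is \cite{source}. Its first theorem gives an additive approximation for label flips, with errors counted on the training set itself. That objective differs from ours, and the running time there is much smaller. Its second theorem states the same guarantee for an arbitrary test set in any fixed dimension. By Theorem~\ref{thm:space}, this statement cannot hold unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The separation bound in \cite[Lemma 2]{source} is proved for the smaller of two radii, but it is applied with the radius of a test point, which can be much larger.

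Vartanian, Rosenbaum and Alfeld \cite{vartanian} study insertions that all carry one target label. They prove NP-hardness when $d$ is part of the input, and obtain a $(1-1/e)/\lceil k/2\rceil$-approximation from optimal single-point attacks. Jia et al.~\cite{jia} certify lower bounds on the accuracy of $k$-NN under general poisoning. We know of no earlier approximation scheme for general poisoning of $k$-NN, even in the plane.

Several of our techniques have earlier sources. Recursively guessing separators of an optimal solution is the method of Adamaszek and Wiese \cite{aw}. Mustafa, Raman and Ray \cite{mrr} applied it to covering by halfspaces in $\R^3$, and Theorem~\ref{thm:plane} follows their approach. These arguments need planarity, which is not available for Theorem~\ref{thm:main}. Sections of convex functions and their engulfing property come from the study of the Monge--Amp\`ere equation \cite{gh}. They are close relatives of Macbeath regions \cite{elr}, which have been applied to lifted Voronoi diagrams \cite{am}. Assigning a set to the first random point that hits it is the min-hash idea of Broder \cite{broder}. The wiring in our lower bound is a form of the cube wiring of de Berg et al.~\cite{deberg}, which is used for lower bounds on approximation schemes in \cite{cko}.

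\subsection{Notation}

Hidden constants may depend on $d$. We use the same letter for a slot and its location, and write
\[
\ell_p(x)=2\langle p,x\rangle-\|p\|^2=\|x\|^2-\|x-p\|^2 .
\]
This function is affine, and closer slots have larger values. Let $\prec_x$ order the slots by distance from $x$, and then by number. A \emph{prefix} is a possibly empty initial segment of some $\prec_x$. The order is constant on each face of the arrangement of bisectors. Hence there are $N^{O(1)}$ prefixes, and they can be listed in polynomial time.

For a poison $\sigma$, let $\dom_\sigma(q)$ be the initial segment of $\prec_q$ that ends at the $k$-th occupied slot. The states of these slots, including the empty ones, determine the prediction at $q$.

\subsection{Organization}

Section~\ref{sec:partitions} develops the random partitions. Section~\ref{sec:poison} gives the algorithms and proves Theorems~\ref{thm:main} and~\ref{thm:plane}. Section~\ref{sec:lower} proves Theorems~\ref{thm:lower} and~\ref{thm:space}. Section~\ref{sec:conclusion} discusses defenses and open problems.

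\section{Random partitions from convex functions}\label{sec:partitions}

In this section, $g:\Omega\to\R$ is the maximum of finitely many affine functions, each of which agrees with $g$ on a nonempty open set. For $q\in\Omega$, let $\lambda_q$ be the first of these functions with $\lambda_q(q)=g(q)$. The \emph{section} of height $t>0$ at $q$ is the convex body
\[
S_t(q)=\{x\in\Omega: g(x)-\lambda_q(x)\le t\}.
\]
The function $g-\lambda_q$ is convex, nonnegative, and zero at $q$. So $S_{at}(q)\subseteq q+a(S_t(q)-q)$ for $a\geq1$, and
\begin{equation}\label{eq:scale}
\vol S_{at}(q)\le a^d \vol S_t(q).
\end{equation}

A point $x$ of a convex body $S$ is \emph{$\eta$-deep} in $S$ if $(1+\eta)x-\eta y\in S$ for all $y\in S$. If the centroid of $S$ is the origin, then $-S\subseteq dS$ by a classical theorem of Minkowski. For $\eta\le1/(d+1)$, every point of $(1-(d+1)\eta)S$ is then $\eta$-deep, because $(1+\eta)(1-(d+1)\eta)+d\eta\le 1$. Thus
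\begin{equation}\label{eq:deep}
\vol\{x: x\text{ is $\eta$-deep in }S\}\ge (1-(d+1)\eta)^d\vol S.
\end{equation}

\begin{lemma}[Engulfing]\label{lem:engulf}
Let $0<\eta\le1$. If some point $x\in S_t(q')$ is $\eta$-deep in $S_t(q)$, then $S_t(q)\subseteq S_{4t/\eta}(q')$.
\end{lemma}

\begin{proof}
Let $u=\lambda_{q'}-\lambda_q$. On $S_t(q)$ we have $u\le g-\lambda_q\le t$. Also $u(x)\ge \lambda_{q'}(x)-g(x)\ge -t$. For $y\in S_t(q)$, the point $y'=(1+\eta)x-\eta y$ is in $S_t(q)$, so
\[
\eta u(y)=(1+\eta)u(x)-u(y')\ge-(2+\eta)t .
\]
Therefore $(g-\lambda_{q'})(y)=(g-\lambda_q)(y)-u(y)\le t+(2+\eta)t/\eta\le 4t/\eta$.
\end{proof}

We call $q$ \emph{$(t,\rho)$-regular} if
\[
q+\rho^3\bigl(S_t(q)-S_t(q)\bigr)\subseteq S_{\rho^4t}(q),
\]
where $S-S=\{x-y:x,y\in S\}$. Convexity alone says that shrinking a section toward $q$ by the factor $\rho^3$ lowers its height to $\rho^3t$. Regularity gains another factor $\rho$, and does so on both sides of $q$. It is a quantitative form of differentiability, measured in the shape of the section.

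\begin{lemma}[Most points are regular]\label{lem:regular}
For all $t>0$ and $0<\rho<1$, the points of $\Omega$ that are not $(t,\rho)$-regular have volume $O(\rho)$. The hidden constant depends only on $d$.
\end{lemma}

\begin{proof}
Put $\eta=1/(2d+2)$ and $a=2d^2\rho^3$. We may assume that $a\le\rho/2$, since otherwise the claim is trivial.

We first prove a local statement. Let $E=S_{4t/\eta}(q_0)$ for some $q_0$. Then all but an $O(\rho)$ fraction of the points $q\in E$ satisfy
\begin{equation}\label{eq:local}
q+\rho^3(E-E)\subseteq S_{\rho^4t}(q).
\end{equation}
This statement is invariant under affine changes of coordinates. By John's theorem, we may assume that $E$ lies between the balls of radii $1$ and $d$ about the origin. Let $E'=(1-\rho)E$. Every point within distance $\rho$ of $E'$ is in $E$, and $\vol(E\setminus E')\le d\rho\vol E$. Let $\varphi=g-\lambda_{q_0}$, and for $q\in E'$ and each coordinate vector $e_i$ let
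\[
\Delta_i(q)=\varphi(q+ae_i)+\varphi(q-ae_i)-2\varphi(q)\ge0 .
\]
Consider a line parallel to $e_i$ that meets $E'$ in an interval $[\alpha,\omega]$. On $[\alpha-\rho,\omega+\rho]$, the function $\varphi$ is convex with values in $[0,4t/\eta]$. It is therefore $O(t/\rho)$-Lipschitz on $[\alpha-a,\omega+a]$. With $\psi(z)=\varphi(z+a)-\varphi(z)$ we get
\[
\int_\alpha^\omega\Delta_i=\int_{\omega-a}^{\omega}\psi-\int_{\alpha-a}^{\alpha}\psi=O(a^2t/\rho)=O(\rho^5t).
\]
Hence $\int_{E'}\sum_i\Delta_i=O(\rho^5t)$. By Markov's inequality, $\sum_i\Delta_i(q)\le\rho^4t$ for all $q\in E'$ outside a set of volume $O(\rho)$. For such $q$, the values of $g-\lambda_q$ at $q\pm ae_i$ are nonnegative and sum to $\Delta_i(q)$. By convexity, $g-\lambda_q\le\rho^4t$ on the convex hull of these $2d$ points. The hull contains the ball of radius $a/\sqrt d\ge 2d\rho^3$ about $q$, which proves \eqref{eq:local}.

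Now let $I$ be the set of points that are not regular. Let $C(q)$ be the set of $\eta$-deep points of $S_t(q)$, so that $\vol C(q)\ge2^{-d}\vol S_t(q)$ by \eqref{eq:deep}. With $I_x=\{q\in I:x\in C(q)\}$, Fubini's theorem gives
\[
\vol I=\int_\Omega\int_{I_x}\frac{dq}{\vol C(q)}\,dx .
\]
Fix $x$ with $I_x\neq\emptyset$. There are finitely many sections of height $t$, so we can choose $q_0\in I_x$ to minimize $\vol S_t(q_0)$. Let $E=S_{4t/\eta}(q_0)$. For each $q\in I_x$, Lemma~\ref{lem:engulf} gives $q\in S_t(q)\subseteq E$. In particular $q$ violates \eqref{eq:local}, so $\vol I_x=O(\rho)\vol E$. By \eqref{eq:scale} and the choice of $q_0$, we also have $\vol E=O(\vol C(q))$ for all $q\in I_x$. The inner integral is therefore $O(\rho)$.
\end{proof}

We now partition a family of affine functions. A few sample points detect the functions that rise well above $g$. The remaining functions that reach $g$ at a regular point are so similar that they are unlikely to be separated.

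\begin{lemma}[Random partition]\label{lem:partition}
Let $\mathcal L$ be a family of $N$ affine functions, let $t>0$ and $0<\rho\le1/8$, and let $K\subseteq\Omega$ be a convex body. Draw $r=\lceil(16/\rho^4)^d\ln(N/\rho)\rceil$ independent uniform points $x_1,\dots,x_r$ from $K$. Define
\begin{align*}
G&=\{\ell\in\mathcal L:\ell(x_i)>g(x_i)\text{ for some }i\},\\
C_i&=\{\ell\in\mathcal L: i\text{ is the first index with }\ell(x_i)\ge g(x_i)-t/2\}.
\end{align*}
Suppose that $q$ is $(t,\rho)$-regular, that $S_t(q)\subseteq K$, and that $\vol K\le(4/\rho)^d\vol S_t(q)$. With probability $1-O(\rho)$, there is an index $i$ such that:
\begin{description}
\item{(1)} Every $\ell\in\mathcal L\setminus G$ with $\ell(q)\ge g(q)$ lies in $C_i$ and satisfies $\ell(q)\le g(q)+t$.
\item{(2)} The point $x_i$ is $\rho$-deep in $S_{t/2}(q)$.
\end{description}
\end{lemma}

\begin{proof}
Write $S=S_t(q)$, $W=S-S$ and $S^{\pm}=S_{(1/2\pm2\rho)t}(q)$. Consider $\ell\in\mathcal L$ with $\ell(q)\ge g(q)$. Write $(\ell-\lambda_q)(q+v)=u_0+\xi(v)$, where $u_0\ge0$ and $\xi$ is linear. Let $v^*$ maximize $\xi$ over the symmetric body $W$. Call $\ell$ \emph{far} if $u_0+\xi(v^*)>2\rho t$, and \emph{near} otherwise.

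Suppose that $\ell$ is far. The set $q+\rho^3(\frac34v^*+\frac14W)$ is contained in $q+\rho^3W\subseteq S_{\rho^4t}(q)\subseteq K$. On this set,
\[
\ell-\lambda_q\ge u_0+\tfrac12\rho^3\xi(v^*)>\rho^4t\ge g-\lambda_q .
\]
Its volume is at least $(\rho^3/4)^d\vol S\ge(\rho^4/16)^d\vol K$, so the sample misses it with probability at most $\rho/N$. Thus all far functions are in $G$, with probability at least $1-\rho$.

Suppose that $\ell$ is near. Then $|\ell-\lambda_q|\le2\rho t$ on $S\subseteq q+W$, and in particular $\ell(q)\le g(q)+t$. We claim that
\begin{equation}\label{eq:sandwich}
S^-\subseteq\{x\in\Omega:\ell(x)\ge g(x)-t/2\}\subseteq S^+ .
\end{equation}
The first inclusion is immediate. The middle set is convex and contains $q$. If it had a point outside $S^+$, then by continuity along the segment from $q$ it would have a point in $S\setminus S^+$. At such a point $g-\ell>t/2$, a contradiction.

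By \eqref{eq:scale}, $\vol S^+\ge2^{-d}\vol S$, so the sample hits $S^+$ with probability at least $1-\rho$. Given that it does, the first sample point $x_i$ in $S^+$ is uniform in $S^+$. By \eqref{eq:scale} again, $\vol S^-\ge(1-O(\rho))\vol S^+$. Since $S^-\subseteq S_{t/2}(q)\subseteq S^+$, this and \eqref{eq:deep} show that, with probability $1-O(\rho)$, the point $x_i$ lies in $S^-$ and is $\rho$-deep in $S_{t/2}(q)$. Then \eqref{eq:sandwich} puts every near function in $C_i$.
\end{proof}

\section{Poisoning $k$-NN}\label{sec:poison}

The $k$-th largest of a family of affine functions need not be convex. The next lemma shows that its convex envelope can be used in its place.

\begin{lemma}\label{lem:envelope}
For every poison $\sigma$ there is a function $g$ as in Section~\ref{sec:partitions} such that, for all $x\in\Omega$:
\begin{description}
\item{(1)} Every $p\in\dom_\sigma(x)$ satisfies $\ell_p(x)\ge g(x)$.
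\item{(2)} At most $(d+1)(k-1)$ occupied slots $p$ satisfy $\ell_p(x)>g(x)$.
\item{(3)} $S_{4d}(x)=\Omega$.
\end{description}
\end{lemma}

\begin{proof}
Let $h(x)$ be the $k$-th largest value of $\ell_p(x)$ over the occupied slots. It is continuous and piecewise affine, so the convex hull of its graph over $\Omega$ is a polytope. Let $g$ describe the lower boundary of this polytope. Then $g\le h$, which gives (1).

By Carath\'eodory's theorem in a lower face, $x$ is a convex combination $\sum_{i=0}^d\alpha_ix_i$ of points of $\Omega$ with $g(x)=\sum_i\alpha_ih(x_i)$. If $\ell_p(x)>g(x)$, then $\ell_p(x_i)>h(x_i)$ for some $i$. For each $i$, at most $k-1$ occupied slots satisfy this, which gives (2).

Suppose we move $x$ within $\Omega$ by a distance $z$ in a coordinate direction. We can match this by moving the $x_i$ within $\Omega$ in the same direction, by distances whose weighted average is $z$. So $g$, like $h$, is $2$-Lipschitz in each coordinate. The same holds for $\lambda_x$, and (3) follows.
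\end{proof}

A \emph{split} is a triple $(G,\pi,\mathcal C)$, where $G\subseteq P$, $\pi$ assigns permitted states to $G$, and $\mathcal C$ is a partition of $P$. Let $\F$ be a family of splits. An \emph{$\F$-decomposition} of a poison $\sigma$ is a rooted tree whose nodes carry sets of slots, with $P$ at the root. An internal node carrying $V$ has a split $(G,\pi,\mathcal C)\in\F$ such that $\pi$ agrees with $\sigma$ on $V\cap G$. We say that it \emph{fixes} $V\cap G$. Its children carry the nonempty sets $(V\setminus G)\cap C$, for $C\in\mathcal C$. The decomposition \emph{captures} $q$ if all slots of $\dom_\sigma(q)$ are fixed along a single path from the root.

\subsection{The main poisoning algorithm}

Let $t_j=4d\cdot2^{-j}$, and let $J$ be the least integer with $N^22^bt_J\le\eps/(16\Lambda)$. Then $J=O(L)$. Let $\rho=c\eps/(\Lambda J)$ for a sufficiently small constant $c=c(d)>0$, and let $r$ be as in Lemma~\ref{lem:partition}.

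\medskip\noindent\textbf{Algorithm \Alg:}
\begin{description}
\item{\textbf{Step 1.}} Draw a multiset $T$ of $\Theta(N/\eps^2)$ samples from $\mu$, with a sufficiently large constant.

\item{\textbf{Step 2.}} List the family $\F$ of all splits of the following form. The set $G$ is a union of at most $r$ prefixes, and $\pi$ occupies at most $(d+1)kr$ slots. The partition $\mathcal C$ either groups the slots by location, or is given by a list of at most $r$ prefixes. In the latter case, slots are grouped by the first prefix that contains them, and the remaining slots form one more part. We have $|\F|=N^{O(kr)}$.

\item{\textbf{Step 3.}} Optimize over $\F$-decompositions as follows. Say that a partial configuration $\tau$ \emph{decides} $q$ if it is defined on an initial segment of $\prec_q$ in which it occupies $k$ slots. For a slot set $V$, a partial configuration $\tau$ outside $V$, and a depth $j$, we compute a table $A_{V,\tau,j}$ indexed by the cost $\mathbf c$ spent on $V$. The entry $A_{V,\tau,j}[\mathbf c]$ is the largest value of the following options, or $-\infty$ if there is none.
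\begin{itemize}
\item Stop, with value $0$. This is possible if some assignment of permitted states to $V$ has cost $\mathbf c$.
\item If $j>0$, choose $(G,\pi,\mathcal C)\in\F$, and let $\tau'$ extend $\tau$ by $\pi$ on $V\cap G$. Let $V_1,V_2,\dots$ be the children, and choose costs $\mathbf c_1,\mathbf c_2,\dots$ that, with the cost of $\pi$ on $V\cap G$, add up to $\mathbf c$. The value is $\sum_iA_{V_i,\tau',j-1}[\mathbf c_i]$, plus the number of points of $T$ that $\tau$ does not decide and $\tau'$ decides incorrectly.
\end{itemize}
Output a configuration that attains the largest entry of $A_{P,\emptyset,J+3}$ over the permitted costs, together with its error rate on $T$.
\end{description}

\begin{lemma}[Correctness of the recursion]\label{lem:dp}
For any $T$, any nonempty family $\F$ and any depth $j\ge1$, Step~3 with depth $j$ takes time $(N|\F|)^{O(j)}\poly(|T|)$ and returns a poison. If some poison misclassifies $u$ points of $T$ that are all captured by one of its $\F$-decompositions of depth at most $j$, then the returned poison misclassifies at least $u$ points of $T$.
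\end{lemma}

\begin{proof}
Each call makes at most $N|\F|$ recursive calls. There are at most $(N+1)^6$ cost vectors. So the stopping test and the division of the cost among the children take polynomial time, by the knapsack recurrence.

The choices in the recursion range over all poisons $\sigma$ and their decompositions of depth at most $j$. We check that the value of a choice is the number of captured points that $\sigma$ misclassifies. Each such point is counted at the first node on its path that decides it, and no other point is counted. Suppose that $q$ is counted at nodes $v$ and $v'$. Then $v$ fixes a slot of $\dom_\sigma(q)$, and all slots of $\dom_\sigma(q)$ are fixed on the path to $v'$. No slot is fixed at two nodes, so $v$ lies on this path. By symmetry, $v=v'$.
\end{proof}

\begin{lemma}\label{lem:structure}
For every poison $\sigma$ there is a set $\Omega_\sigma\subseteq\Omega$ of volume at least $1-\eps/(8\Lambda)$ with the following property. For each finite multiset $T'$ of points of $\Omega_\sigma$, some $\F$-decomposition of $\sigma$ of depth at most $J+3$ captures at least $(1-\eps/4)|T'|$ of these points.
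\end{lemma}

\begin{proof}
Take $g$ from Lemma~\ref{lem:envelope}. Let $\Omega_\sigma$ consist of the points $q$ that are $(t_j,\rho)$-regular for all $0\le j\le J$, and satisfy
\begin{equation}\label{eq:separated}
|\ell_p(q)-\ell_{p'}(q)|>t_J\quad\text{whenever $p$ and $p'$ have different locations.}
\end{equation}
For such a pair, $\ell_p-\ell_{p'}$ has a partial derivative of absolute value at least $2^{1-b}$. The pair therefore violates \eqref{eq:separated} on a set of volume at most $2^bt_J$. By Lemma~\ref{lem:regular},
\[
\vol(\Omega\setminus\Omega_\sigma)\le O(J\rho)+N^22^bt_J\le\eps/(8\Lambda).
\]

We build a random decomposition from the root down. Each point of $T'$ follows one path until it is captured or discarded, and a node that receives no points is a leaf. Every other node at depth $j\le J$ has a slot set $V$ and a convex body $K\subseteq\Omega$, such that every point $q$ at the node satisfies:
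\begin{description}
\item{(a)} Each slot of $\dom_\sigma(q)$ is in $V$ or was fixed at an ancestor.
\item{(b)} $S_{t_j}(q)\subseteq K$ and $\vol K\le(4/\rho)^d\vol S_{t_j}(q)$.
\end{description}
At the root we take $K=\Omega$, using Lemma~\ref{lem:envelope}(3).

At such a node, apply Lemma~\ref{lem:partition} to $(\ell_p)_{p\in P}$ with $t=t_j$. Use the resulting set $G$, the states $\sigma|_G$, and the partition into the sets $C_i$ and the remaining slots. Conditions of the form $\ell_p(x_i)>z$ or $\ell_p(x_i)\ge z$ define prefixes. With Lemma~\ref{lem:envelope}(2), this shows that the split is in $\F$.

Discard each point for which the conclusion of Lemma~\ref{lem:partition} fails. Every other point $q$ has an index $i$ as in that lemma, and $\dom_\sigma(q)\subseteq G\cup C_i$ by Lemma~\ref{lem:envelope}(1). Unless $q$ is now captured, send it to the child given by $C_i$. This preserves (a).

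Among the points sent to this child, let $q_0$ minimize $\vol S_{t_{j+1}}(q_0)$. Give the child the body $K'=S_{4t_{j+1}/\rho}(q_0)$. The point $x_i$ is $\rho$-deep in $S_{t_{j+1}}(q)$ for every $q$ sent to the child, including $q_0$. By Lemma~\ref{lem:engulf}, $K'$ contains all these sections. By \eqref{eq:scale} and the choice of $q_0$, the volume bound in (b) holds as well.

Consider a point $q$ that reaches depth $J+1$. By Lemma~\ref{lem:partition}(1), each slot $p\in\dom_\sigma(q)$ that is not yet fixed has $g(q)\le\ell_p(q)\le g(q)+t_J$. By \eqref{eq:separated}, these slots have a common location $z$. We split by location, fixing nothing. At the child for location $z$, we then use $G=\dom_\sigma(z)$. For a slot $p$ located at $z$, every slot that precedes $p$ in $\prec_z$ also precedes it in $\prec_q$. Hence $p\in\dom_\sigma(q)$ implies $p\in\dom_\sigma(z)$, and $q$ is captured.

Each point is discarded with probability $O(J\rho)\le\eps/4$. Some outcome therefore captures at least $(1-\eps/4)|T'|$ points.
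\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an optimal poison $\sigma$. A point drawn from $\mu$ is outside $\Omega_\sigma$ with probability at most $\eps/8$. By Hoeffding's inequality and a union bound over the $3^N$ configurations, the following both hold with probability at least $0.99$. The error rate on $T$ of every poison is within $\eps/4$ of its risk, and at most $\eps|T|/4$ sample points are outside $\Omega_\sigma$.

By Lemma~\ref{lem:structure}, some decomposition of $\sigma$ then captures all but $\eps|T|/2$ sample points. By Lemma~\ref{lem:dp}, the output has error rate at least $\OPT(\mu)-3\eps/4$ on $T$, and so has risk at least $\OPT(\mu)-\eps$. Its error rate is also at most $\OPT(\mu)+\eps/4$.

The running time is $N^{O(krJ)}\poly(b,1/\eps)$. The stated bound follows from $\log N\le L$, $J=O(L)$ and $r=O(L(\Lambda L/\eps)^{4d})$.
\end{proof}

\subsection{Poisoning $k$-NN with an arbitrary test set in the plane}

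For $d=2$ we keep Step~3 and change the family of splits. Lift the slot $p$ with number $i$ to $(p,\|p\|^2+i\iota)\in\R^3$. Choose $\iota>0$ so small that, for each $q\in T$, the function $(x,z)\mapsto z-2\langle q,x\rangle$ strictly orders the lifts according to $\prec_q$. For every $q\in T$ and every nonempty initial segment of $\prec_q$, choose an open sublevel halfspace of this function that cuts out the segment. Let $\mathcal H$ be the set of these $N|T|$ halfspaces.

Fix a box that contains all lifts, and whose top face lies strictly above all the halfspaces. For $\mathcal R\subseteq\mathcal H$, let $\Pi$ be the box minus the union of $\mathcal R$. This is a three-dimensional convex polytope. Its graph is planar and has $O(|\mathcal R|+1)$ vertices. Let $\vrt(H)$ be the set of vertices of $\Pi$ that lie in $H$.

\begin{lemma}\label{lem:edge}
If an open halfspace $H$ meets $\Pi$, then $\vrt(H)$ is nonempty and connected in the graph of $\Pi$. If open halfspaces $H,H'$ have a common point in $\Pi$, then some edge of $\Pi$ has an endpoint in $H$ and an endpoint in $H'$, possibly the same one.
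\end{lemma}

\begin{proof}
Write $H=\{f>0\}$ and $H'=\{f'>0\}$, with $f,f'$ affine. From every vertex there is an $f$-increasing path to the face on which $f$ is maximal, and the graph of that face is connected. This proves the first claim.

For the second, let $x\in H\cap H'\cap\Pi$, and maximize $f$ over $\Pi\cap\{f'\ge f'(x)\}$. The maximum is attained at a vertex of this polytope. That vertex lies in $H\cap H'$ and on an edge of $\Pi$. Each of the two halfspaces contains an endpoint of this edge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
We may assume $|T|\ge2$. Let $\delta=(c\eps/\log|T|)^3$ for a small constant $c$. By the net theorem \cite{hw}, there is $r=O(\delta^{-1}\log\delta^{-1})$ with the following property. Among any $u$ halfspaces in $\R^3$, one can choose at most $r$ whose union contains every point that lies in more than $\delta u$ of them.

We define splits for each $\mathcal R\subseteq\mathcal H$ with $|\mathcal R|\le r$ and each set $Z$ of vertices of $\Pi$. The set $G$ consists of the slots whose lifts are outside $\Pi$, and $\pi$ is any assignment that occupies at most $kr$ of them. Each component $C$ of the graph of $\Pi$ minus $Z$ gives one part of the partition. It consists of the slots whose lifts lie in $H\cap\Pi$ for some $H\in\mathcal H$ with $\vrt(H)\subseteq C$. These parts are disjoint by Lemma~\ref{lem:edge}. The remaining slots form one more part. The resulting family $\F$ has size $(N+|T|)^{O(kr)}$.

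Let $\sigma$ be optimal, and let $H_q\in\mathcal H$ cut out $\dom_\sigma(q)$. We route the $\OPT(T)$ misclassified points down a decomposition, keeping invariant (a) from the proof of Lemma~\ref{lem:structure}. Consider a node with $u$ points. If $u\le r$, we put all their halfspaces in $\mathcal R$, which captures them. Otherwise we let $\mathcal R$ be a net of their halfspaces. In both cases $G$ has at most $kr$ occupied slots.

The points with $\vrt(H_q)=\emptyset$ are captured. For each other point, put a unit weight on one vertex of $\vrt(H_q)$. The planar separator theorem \cite{lt} gives a set $Z$ of $O(\sqrt r)$ vertices whose removal leaves components of weight at most $2u/3$. Discard the points for which $\vrt(H_q)$ meets $Z$. Every vertex of $\Pi$ is in at most $\delta u$ of the halfspaces, so we discard $O(\sqrt r\,\delta u)=O(\delta^{1/3}u)$ points. For each remaining point, the connected set $\vrt(H_q)$ lies in one component. Unless the point is already captured, we send it to the corresponding child.

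The depth is $O(\log|T|)$. The number of discarded points is $O(\delta^{1/3}\log|T|)\OPT(T)\le\eps\,\OPT(T)$. The theorem follows from Lemma~\ref{lem:dp}.
\end{proof}

\section{Hardness of poisoning $k$-NN}\label{sec:lower}

\subsection{Deletions with a uniform test distribution}

Let $D=d-1\ge3$ and $U=[0,1]^D$. A \emph{system} $\A$ is a finite set of distinct affine functions on $U$, each with a \emph{region} $R(a)\subseteq U$. Given a nonempty selection of these functions, a point $x$ \emph{scores} if the largest selected function at $x$ is unique and its region contains $x$. Let $\val(\A)$ be the largest volume of scoring points over all selections.

We first encode Vertex Cover on about $w^{D-1}$ vertices by a system, with a gap of order $1/w$. We then nest the system in itself $w$ times. This makes the gap constant, while the size grows only to $2^{O(w\log w)}$. Finally we turn the functions into training points.

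\begin{lemma}\label{lem:base}
There are constants $c,C>0$ and a polynomial-time map from 3-CNF formulas of size $s$ to an integer $w\le s^{1/(D-1)+o(1)}$, a number $\alpha\le C/w\le1/2$, and a system $\A$, such that:
\begin{description}
\item{(1)} $\A$ has $\poly(w)$ functions, with integer coefficients bounded by $\poly(w)$. The regions are unions of cubes of a dyadic grid of side $1/\poly(w)$.
\item{(2)} If the formula is satisfiable, then $\val(\A)\ge1-\alpha$. Otherwise $\val(\A)\le1-\alpha-c/w$.
\end{description}
\end{lemma}

\begin{proof}
We use the quasi-linear PCP theorem \cite{dinur}, followed by the linear-size reductions to bounded-degree Vertex Cover \cite{py,ak}. They give a graph of maximum degree $3$ on $M\le s^{1+o(1)}$ vertices, and an integer $\kappa\le M$. The minimum vertex cover has size at most $\kappa$ if the formula is satisfiable, and $\kappa+\Omega(M)$ otherwise. We may assume that $M$ is large. Let $w=\lceil M^{1/(D-1)}\rceil$. Call the vertices \emph{sinks}, and subdivide each edge by a new vertex, its \emph{source}.

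\emph{Wiring.} A further subdivision of this graph is an induced subgraph of the grid $\Z^D$, inside a box of side $\Theta(w)$. We recall the construction (cf.~\cite{deberg}). Put the sources at the bottom of the box and the sinks at the top, each in its own block of constant size. Within its block, connect each of them to one port per incident edge. The ports lie in copies of an array in $(4\Z)^{D-1}$ of side $O(w)$, so it remains to route a permutation of this array.

By K\"onig's edge-coloring theorem and induction on the dimension, the permutation is a product of $2D-3$ permutations, each acting along lines parallel to one axis. Odd-even transposition sort realizes each of these by $O(w)$ rounds of disjoint swaps of neighbors. A round takes constant height, since one wire of each pair can step aside in a second horizontal direction. Doubling all coordinates makes the subgraph induced. We enlarge the box so that its side is a power of two and all nodes are interior.

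\emph{Functions.} Direct all paths from sources to sinks. A source has two successors, a sink has none, and every other (\emph{inner}) node has one. Let $z_u=u$ if $u$ is a source or a sink, and let $z_u=u+\frac34(v-u)$ if $u$ is inner with successor $v$. These are distinct points of $(\frac14\Z)^D$. Each node $u$ that is not a source gets two affine functions,
\[
a_u(x)=\|x\|^2-\|x-u\|^2+1,\qquad a'_u(x)=\|x\|^2-\|x-z_u\|^2+\tfrac14 .
\]
After subtracting the common term $\|x\|^2$, the values at $x=z_u$ are as follows.
\begin{center}
\begin{tabular}{l|c|c|c|c}
type of $u$ & $a_v$, for a successor $v$ & $a_u$ & $a'_u$ & all others\\\hline
source & $0$ & -- & -- & $\le-3/4$\\
inner & $15/16$ & $7/16$ & $1/4$ & $\le3/16$\\
sink & -- & $1$ & $1/4$ & $\le3/16$
\end{tabular}
\end{center}
The strict inequalities between the columns persist on a cube $F_u$ centered at $z_u$, whose side is a small dyadic constant. We take these cubes congruent and disjoint. The region of every function contains all points outside the cubes. The cube $F_u$ belongs exactly to the regions of $a'_u$, if it exists, and of $a_v$ for the successors $v$ of $u$. Scaling the box to $U$ and multiplying the functions by $16$ gives (1). Each cube now has volume $\nu=\Theta(w^{-D})$. Set $\alpha=\kappa\nu=O(1/w)$.

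\emph{Value.} Given a vertex cover, select all functions $a'_u$. For each edge, also select the functions $a_u$ along the path from its source to a sink in the cover. By the table, every cube scores, except those of the selected sinks. So a cover of size at most $\kappa$ gives $\val(\A)\ge1-\alpha$.

Conversely, fix a selection. Call $u$ \emph{selected} if $a_u$ is selected, and \emph{lost} if no interior point of $F_u$ scores. A source that is not lost has a selected successor. So does a selected inner node that is not lost, because $a_u>a'_u$ on $F_u$. A selected sink is lost. Hence every edge has a lost node at its source or on one of its two paths. Replacing each lost node by a sink reachable from it gives a vertex cover. If the formula is unsatisfiable, at least $\kappa+\Omega(M)$ nodes are therefore lost, and $\val(\A)\le1-\alpha-\Omega(M\nu)=1-\alpha-\Omega(1/w)$.
\end{proof}

\begin{lemma}\label{lem:product}
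Let $\A$ and $w$ be as in Lemma~\ref{lem:base}, let $v=\val(\A)$, and let $\zeta>0$ be a small constant. For a power of two $H=2^{O(w\log w)}$, one can construct in time $\poly(H)$ a system $\B$ with
\[
v^w-\zeta\le\val(\B)\le v^w .
\]
It has at most $H$ functions. Their coefficients are multiples of $1/H$ bounded by $H$, and each region is a single cube of a common grid with at most $H$ cubes.
\end{lemma}

\begin{proof}
Refine the grid of $\A$ to a dyadic side $\delta$. Call a grid cube \emph{clear} if any two functions of $\A$ differ by at least $\delta$ throughout it. On any other cube, some nonzero affine function $a-a'$ with integer coefficients is bounded by $\delta\poly(w)$. These cubes thus have total volume at most $\delta\poly(w)$. Choose $\delta=1/\poly(w)$ to make this at most $\zeta/(2w)$.

For a grid cube $Q$, let $\phi_Q$ be the positive homothety from $Q$ onto $U$. Let $e_Q(x)=\|x\|^2-\|x-c_Q\|^2$, where $c_Q$ is the center of $Q$. Put $\iota=\zeta/(4Dw)$. The \emph{core} of $Q$ is the set of its points at distance at least $\iota\delta$ from its boundary. On the core, $e_Q-e_{Q'}\ge2\iota\delta^2$ for all $Q'\ne Q$.

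Let $\A_0$ consist of the zero function, with region $U$. The system $\A_{j+1}$ has one function for each triple $(a,Q,f)$, where $a\in\A$, $Q\subseteq R(a)$ is a clear cube, and $f\in\A_j$. This function is
\[
a+\theta e_Q+\theta^2f\circ\phi_Q,\qquad\text{with region }\phi_Q^{-1}(R(f)).
\]
To choose $\theta$, let $\|f\|_1$ be the sum of the absolute values of the coefficients of $f$. It bounds $|f|$ on $U$, and $\|f\circ\phi_Q\|_1\le2\|f\|_1/\delta$. Let $A=1+\max_{a\in\A}\|a\|_1$. Take a power of two $\theta=1/\poly(w)$ such that, whenever $\|f\|_1\le A$,
\[
\|\theta e_Q+\theta^2f\circ\phi_Q\|_1<\delta/2\qquad\text{and}\qquad\theta\|f\circ\phi_Q\|_1<\iota\delta^2 .
\]
By induction, $\|f\|_1\le A$ for all $f\in\A_j$. On a clear cube, triples with different first entries are ordered as those entries are. On the core of $Q$, a triple $(a,Q,f)$ exceeds every triple $(a,Q',f')$ with $Q'\ne Q$. In particular, distinct triples give distinct functions.

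For the upper bound, fix a selection from $\A_{j+1}$. Its first entries form a selection from $\A$. Let $a_Q$ be the largest of them on the clear cube $Q$. If an interior point $x$ of $Q$ scores, its largest triple has the form $(a_Q,Q,f)$. Hence $Q\subseteq R(a_Q)$, and cubes with this property have total volume at most $v$. Moreover, $\phi_Q(x)$ scores for the selection $\{f:(a_Q,Q,f)\text{ is selected}\}$. Thus $\val(\A_{j+1})\le v\cdot\val(\A_j)$.

For the lower bound, define $a_Q$ from an optimal selection for $\A$. The clear cubes with $Q\subseteq R(a_Q)$ have volume at least $v-\zeta/(2w)$. For each of them, select $(a_Q,Q,f)$ for all $f$ in an optimal selection for $\A_j$. A point $x$ in the core of such a cube scores whenever $\phi_Q(x)$ does. The points outside all cores have volume at most $2D\iota=\zeta/(2w)$. Thus $\val(\A_{j+1})\ge v\cdot\val(\A_j)-\zeta/w$.

Take $\B=\A_w$. The number of functions, the number of cubes and the common denominator each grow by a factor $\poly(w)$ per step.
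\end{proof}

\begin{lemma}\label{lem:labels}
From $\B$, one can construct in time $\poly(H)$ an instance as in Theorem~\ref{thm:lower}, with $n=\poly(H)$ and an efficiently samplable $\mu$, such that
\[
\bigl|\OPT(\mu)-\tfrac12-\tfrac\beta2\val(\B)\bigr|\le3\zeta,\qquad\text{where }\beta=(1-2^{-d})/d .
\]
\end{lemma}

\begin{proof}
We use the following observation twice. If two distinct affine functions have coefficients that are multiples of $1/H'$, they are within $\eta<1/H'$ of each other on a subset of $U$ of volume at most $2\eta H'$. So, for $\poly(H)$ such functions with $H'=\poly(H)$, perturbing the values by a small enough $1/\poly(H)$ preserves all comparisons outside a set of volume $\zeta$.

\emph{Labels.} Give the grid cubes distinct numbers $n_Q\in\{1,\dots,H\}$. Let $B=\lceil H^2(H+1)/\zeta\rceil$ and $z_Q(x)=B(x_1+n_Qx_2)$. The true label of $x\in Q$ is given by the parity of $\lfloor z_Q(x)\rfloor$. So each cube carries fine stripes in its own direction. Replace each $f\in\B$, with region $Q$, by the functions
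\[
f_i=f+\theta'\bigl((2i+1)z_Q-i(i+1)\bigr),\qquad i=0,\dots,B(H+1),
\]
and give $f_i$ the label opposite to that of stripe $i$. Since $f_i-f_{i-1}=2\theta'(z_Q-i)$, the largest $f_i$ at almost every $x$ is the one with $i=\lfloor z_Q(x)\rfloor$. Choose a power of two $\theta'=1/\poly(H)$ according to the observation. All these functions are then distinct.

Keep any nonempty subset of them, and predict by the label of the largest. Call $f$ selected if some $f_i$ is kept. Outside a set of volume $\zeta$, this prediction agrees with the following rule: take the largest selected $f$, and then its largest kept $f_i$. We compute the error of this rule on the convex set $X$ of points of a cube $Q$ at which a given $f$ is the largest selected function.

If $R(f)=Q$, the error is at most $\vol X$, with equality if all $f_i$ are kept. Suppose instead that $R(f)=Q'\ne Q$. The prediction on $X$ then depends only on $u=x_1+n_{Q'}x_2\in[0,H+1]$. Use the coordinates $(u,x_2,\dots,x_D)$, which preserve volume. When only $x_2$ varies, the prediction is constant, while the true label alternates on equal intervals of length at most $1/B$. The error on $X$ is therefore within $(H+1)/B$ of $\frac12\vol X$.

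There are at most $H^2$ sets $X$. Summing over them, the largest error of any subset is within $2\zeta$ of $\frac12+\frac12\val(\B)$.

\emph{Points.} Add one affine function to all the $f_i$ so that their coefficients become nonnegative. Represent $f_i(x)=\langle a,x\rangle+a_0$ by the training point $p=\theta''(a,a_0)\in\Omega$ with the same label, where $\theta''=1/\poly(H)$ is a small power of two. For $y=y_d\cdot(x,1)$ with $x\in U$ and $y_d\in[1/2,1]$,
\[
\frac{\ell_p(y)}{2\theta''y_d}=f_i(x)-\frac{\theta''\|(a,a_0)\|^2}{2y_d}.
\]
By the observation, the order of distances from $y$ matches the order of the functions at $x$, except for a set of $x$ of volume $\zeta$.

These points $y$ form a subset of $\Omega$ of volume $\beta$, and if $y$ is uniform in this subset, then $x$ is uniform in $U$. Let $\mu$ draw $y$ uniformly from $\Omega$. Its label is the true label of $x$ if $y$ is in the subset, and a fair coin otherwise. Permit all deletions that leave at least one point. This gives the claimed bound. Finally, duplicate a training point until $n\ge H$. This does not change $\OPT(\mu)$, and ensures that $b=O(\log n)$.
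\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply the three lemmas to a formula of size $s$. If it is satisfiable, then $v^w\ge(1-\alpha)^w\ge4^{-C}$. Otherwise $v^w\le e^{-c}(1-\alpha)^w$. Let $\Delta=\frac\beta2\,4^{-C}(1-e^{-c})$, which depends only on $d$, and set $\zeta=\eps_0=\Delta/20$. The values of $\OPT(\mu)$ in the two cases lie on opposite sides of a known interval of length $\Delta-7\zeta>10\eps_0$.

Run the assumed algorithm, and estimate the risk of its output within $\eps_0$ by sampling. This decides satisfiability with bounded error. Since $\log n=O(w\log w)\le s^{1/(d-2)+o(1)}$ and $\gamma\ge1$, the total time is at most $2^{s^{\gamma/(d-2)+o(1)}}$.
\end{proof}

\subsection{Label flips with an arbitrary test set in $\R^3$}

We use the classical fact that points on two skew lines have a Voronoi diagram of quadratic size.

\begin{proof}[Proof of Theorem~\ref{thm:space}]
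All training points have the form $A_i=(i,0,1)$ or $B_j=(0,j,-1)$, for integers $i$ and $j$. The squared distances from $q=(x,y,(y^2-x^2)/4)$ to $A_i$ and $B_j$ are $(x-i)^2$ and $(y-j)^2$, plus a common term. For $x=i+\frac12$ and $y=j$, the three nearest neighbors are therefore $A_i,A_{i+1},B_j$. By symmetry, any two consecutive points on one line, together with any point on the other line, are the three nearest neighbors of some test point.

We reduce from Max-Cut on a graph with edge set $E$ and maximum cut $c^*$. Replace each edge $e=uv$ by a path $u,e_u,e_v,v$. The new graph has $3|E|$ edges and maximum cut $2|E|+c^*$. Put $e_u,e_v$ at consecutive positions on the first line. Put each original vertex $u$ on the second line, directly between two helper points $u^1$ and $u^2$.

For each $e=uv$ and each label $a\in\{1,2\}$, create three test points with label $a$, whose sets of neighbors are
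\[
\{u,e_u,u^a\},\qquad\{e_u,e_v,u^a\},\qquad\{e_v,v,v^a\}.
\]
Permit any number of flips, and scale and translate the instance into $\Omega$.

A helper $u^a$ affects only test points of label $a$, so it is optimal to give it the other label. Each edge of the new graph then causes two errors if its endpoints have different labels, and one error otherwise. Hence $\OPT(T)=5|E|+c^*$, while $|T|=6|E|$. It is NP-hard to approximate Max-Cut within some constant factor \cite{py,almss}, and $c^*\ge|E|/2$. The theorem follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In every fixed dimension, near-optimal general poisoning of $k$-NN against a test distribution of bounded density takes quasi-polynomial time. Under a weak hardness assumption for 3-SAT, the exponent of $\log n$ must grow linearly with the dimension.

The algorithm can also be used by a defender. Exchanging the two labels in $\mu$ turns risk maximization into risk minimization. Theorem~\ref{thm:main} thus finds a nearly best way to repair a training set with $m$ edits, or to choose $m$ prototypes.

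Our running times are far from practical, and some questions remain open. Theorem~\ref{thm:lower} concerns deletions in dimension at least four. It does not exclude a polynomial-time scheme in lower dimensions, or for an attacker who can insert as many points as it deletes. We also do not know whether the dependence of Theorem~\ref{thm:main} on the precision $b$ can be made polynomial.

\end{document}
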